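# The Exact Error of Kernel Covariance and Precision Estimation from Multiple High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the kernel smoothed sample covariance matrix used to estimate graphical models from $n$ subjects, each observed through a stationary Gaussian time series. We determine its spectral norm error up to absolute constants, for every choice of subject covariances, temporal dependence, weights and dimension. The formula covers all moments and tail probabilities, and needs no mixing, reversibility or commutativity assumption. It extends the Koltchinskii–Lounici theorem to data that are neither identically distributed nor independent, and it also gives the order of the error of the plug-in precision matrix. The main tool is a localization lemma for Gaussian polynomials. The same lemma shows that the weak variance refinement of the noncommutative Khintchine inequality, which fails in general, holds for all Gaussian series with coefficients of bounded rank.

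# 1 Introduction

Most estimators of a Gaussian graphical model begin with an estimate of the covariance matrix. In brain imaging this estimate is assembled from many subjects. Their covariances differ, and the scans within a subject are dependent. Qiu et al. (2016) proposed averaging the subjects' sample covariances with kernel weights, and asked how much is gained across subjects and how much is lost to dependence. Their answer is an entrywise upper bound for vector autoregressions, in which the dynamics enter through the norm of the transition matrix. They regarded a general analysis of the dependence as intractable and examined three special structures.

For independent and identically distributed Gaussian vectors, the spectral norm error is completely understood. Koltchinskii and Lounici (2017) determined it up to absolute constants, and Chen and Sanz-Alonso (2026) did the same for cross-covariances.

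Less is known for heterogeneous data. The norm of a Gaussian matrix with independent entries was characterized by Latała et al. (2018), following Bandeira and van Handel (2016). Its centered Gram matrix was studied by Cai et al. (2022) and Oliveira Santos (2023), whose bounds contain logarithms of the dimension. For general covariances, Bandeira et al. (2023, 2024) identify the leading term with its sharp constant, provided that certain polylogarithmic error terms are negligible.

For dependent data, upper bounds are available in terms of the supremum of the spectral density (Basu and Michailidis, 2015), or under geometric decay of dependence (Han and Li, 2020). Such bounds describe the worst member of a class of processes and need not match the error of a given process.

In this paper we determine the error for every collection of independent stationary Gaussian series. Its expectation is of the order of a sum of three deterministic quantities, defined from the autocovariances. To our knowledge this is new even for independent vectors with unequal covariances.

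The formula shows how little the norm of a transition matrix says about the cost of dependence. With $\|\mathbf A\|=1-\delta$, the effective dimension is $d/\delta$ for a multiple of the identity, $d/\sqrt\delta$ for a band matrix, and $d+(\log d)/\delta$ for a cyclic shift.

The proof applies the random matrix to polynomials of the data. Each such polynomial is split into a part with values in a small subspace and a part with small directional derivatives. This step borrows leave-one-out stability from ridge regression (Bousquet and Elisseeff, 2002). It also borrows the idea of measuring part of a symmetric state from quantum de Finetti theorems (Brandão and Harrow, 2013). The dimension is then removed by a decomposition into doubly exponential scales, modeled on Latała et al. (2018).

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are in the appendix.

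# 2 The Model and Method

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or matrix, $\|\xi\|_{L_p}=(\mathbb E\|\xi\|^p)^{1/p}$. Projections are orthogonal, and $P^\perp=I-P$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 2.1 Model

Subject $i\in\{1,\dots,n\}$ has a label $u_i$. We observe $T$ consecutive values $x_{i1},\dots,x_{iT}$ of a centered stationary Gaussian process in $\mathbb R^d$, with autocovariances
$$\Gamma_i(k)=\mathbb E\,x_{i(t+k)}x_{it}^{\mathsf T},\qquad \Gamma_i(0)=\Sigma(u_i).$$
Different subjects are independent. Nothing else is assumed. The autoregressive model of Qiu et al. (2016) is the case $\Gamma_i(k)=\mathbf A(u_i)^k\Sigma(u_i)$ for $k\ge0$.

## 2.2 Method

For deterministic weights $\omega_i\ge0$, put
$$S=\sum_{i=1}^n\frac{\omega_i}{T}\sum_{t=1}^Tx_{it}x_{it}^{\mathsf T},\qquad W=S-\mathbb ES. \tag{2.1}$$
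Kernel weights centered at a target label $u_0$ give the estimator of $\Sigma(u_0)$ in Qiu et al. (2016). The plug-in estimator of the precision matrix $\Omega(u_0)=\Sigma(u_0)^{-1}$ is $S^{-1}$.

# 3 Theoretical Properties

For $a\in\mathbb R^d$, let $R(a)$ be the $nT\times nT$ block diagonal matrix whose $i$-th block is
$$\frac{\omega_i}{T}\big[a^{\mathsf T}\Gamma_i(s-t)a\big]_{s,t=1}^T .$$
Let $R=\sum_jR(e_j)$, where $e_1,\dots,e_d$ is any orthonormal basis, and put
$$\Delta_p(a)=\sqrt p\,\|R(a)\|_F+p\,\|R(a)\| .$$
This is the order of $\|a^{\mathsf T}Wa\|_{L_p}$. The three quantities that determine the expected error are
$$\sigma^2=\|\mathbb EW^2\|=\Big\|\sum_i\frac{\omega_i^2}{T^2}\sum_{s,t}\big\{\operatorname{tr}[\Gamma_i(s-t)]\,\Gamma_i(s-t)+\Gamma_i(s-t)^2\big\}\Big\|, \tag{3.1}$$
$$\tau=\|R\|,\qquad \zeta=\max_{1\le k\le d}\ \min_{\operatorname{codim}E=k-1}\ \max_{a\in E,\ \|a\|=1}\Delta_{\log(ek)}(a). \tag{3.2}$$
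The minimum is over subspaces of $\mathbb R^d$. For the tails we also need
$$\sigma_*=\max_{\|a\|=1}\|R(a)\|_F,\qquad \kappa=\max_{\|a\|=1}\|R(a)\| .$$
Since $\operatorname{Var}(a^{\mathsf T}Wa)=2\|R(a)\|_F^2$, we have $\kappa\le\sigma_*\le\sigma$.

**Theorem 3.1.** *Under the model of Section 2.1,*
$$\mathbb E\|S-\mathbb ES\|\asymp\sigma+\tau+\zeta .$$
*More generally, for every $p\ge1$,*
$$\|S-\mathbb ES\|_{L_p}\asymp\Phi_p:=\sigma+\tau+\zeta+\sqrt p\,\sigma_*+p\,\kappa .$$

The term $\sigma$ measures the error applied to a fixed vector. The term $\tau$ is the largest expected energy that the data put into one temporal pattern. The term $\zeta$ measures the largest of many nearly independent errors in single directions. None of the three can be dropped, as Section 4 shows. For $p\ge\log(ed)$, the last two terms of $\Phi_p$ absorb $\zeta$.

The theorem gives the total error of both estimators in Section 2.2.

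**Corollary 3.2.** *Let $b=\|\sum_i\omega_i\Sigma(u_i)-\Sigma(u_0)\|$. Then $\|S-\Sigma(u_0)\|_{L_p}\asymp b+\Phi_p$ for all $p\ge1$.*

*Suppose further that $\Sigma(u_0)$ is invertible, and put*
$$\varepsilon=\min\big\{1,\ \|\Sigma(u_0)^{1/2}S^{-1}\Sigma(u_0)^{1/2}-I\|\big\},$$
*with $\varepsilon=1$ if $S$ is singular. Let $\varepsilon_t=\min\{1,b+\Phi_t\}$, computed for the series $\Omega(u_0)^{1/2}x_{it}$ and the target $I$. For absolute constants $c,C>0$ and all $t\ge1$,*
$$\mathbb P(\varepsilon>C\varepsilon_t)\le e^{-t},\qquad \mathbb P(\varepsilon\ge c\varepsilon_t)\ge ce^{-t}.$$

When $\varepsilon<1$, the $(j,k)$ entry of $S^{-1}$ differs from $\Omega_{jk}$ by at most $\varepsilon(\Omega_{jj}\Omega_{kk})^{1/2}$. Thus the corollary controls all partial correlations without a sparsity assumption.

The proof of Theorem 3.1 passes through a result of independent interest. For a centered Gaussian matrix $G$, put
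$$s(G)^2=\max\{\|\mathbb EGG^{\mathsf T}\|,\|\mathbb EG^{\mathsf T}G\|\},\qquad s_*(G)^2=\max_{\|a\|=\|b\|=1}\mathbb E(a^{\mathsf T}Gb)^2 .$$

**Theorem 3.3.** *Let $G=\sum_\alpha g_\alpha M_\alpha$, where the $g_\alpha$ are independent standard normal variables and the $M_\alpha\in\mathbb R^{d\times d'}$ have rank at most $r$. For $p\ge\log(ed)$,*
$$s(G)+\sqrt p\,s_*(G)\ \lesssim\ \|G\|_{L_p}\ \lesssim\ s(G)+\sqrt{rp}\;s_*(G).$$

The noncommutative Khintchine inequality gives $\mathbb E\|G\|\lesssim s(G)\sqrt{\log(ed)}$, and its rank one case underlies the sampling theorem of Rudelson (1999). Whether the logarithm need only multiply $s_*(G)$ was discussed by Tropp (2012) and van Handel (2017). Bandeira et al. (2023) showed that this is false in general. Theorem 3.3 shows that it is true for bounded rank, with no orthogonality condition on the coefficients.

# 4 Examples

## 4.1 Impact of Heterogeneity

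Consider first $n$ independent observations from $N(0,\Sigma)$ with equal weights. Then $\sigma^2\asymp\|\Sigma\|\operatorname{tr}\Sigma/n$ and $\tau=\operatorname{tr}\Sigma/n$. Also $\zeta\lesssim\sigma+\tau$, because the $k$-th eigenvalue of $\Sigma$ is at most $\operatorname{tr}\Sigma/k$. This recovers the theorem of Koltchinskii and Lounici (2017).

The next result includes arbitrary variance profiles with independent entries as the case $T=1$.

**Proposition 4.1.** *Suppose that the $d$ coordinate series of each subject are independent. Put $R_j=R(e_j)$, and let $(s_k)$ and $(\kappa_k)$ be the decreasing rearrangements of $(\|R_j\|_F)$ and $(\|R_j\|)$. Then*
$$\mathbb E\|W\|\asymp\max_j\sqrt{\operatorname{tr}(R_jR)}+\|R\|+\max_k\big\{s_k\sqrt{\log(ek)}+\kappa_k\log(ek)\big\}.$$

## 4.2 Impact of Temporal Dependence

**Proposition 4.2.** *Let $\omega_i=1/n$ and $\Gamma_i(k)=\mathbf A^k$ for $k\ge0$, where $\delta=1-\|\mathbf A\|\ge1/T$. In each of the following cases,*
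$$\mathbb E\|S-I\|\asymp\sqrt{\frac{d_{\mathbf A}}{nT}}+\frac{d_{\mathbf A}}{nT}.$$

1. *$\mathbf A$ is symmetric with eigenvalues $\lambda_j$, and $d_{\mathbf A}=\sum_j(1-|\lambda_j|)^{-1}$.*
2. *$\mathbf A$ is $1-\delta$ times the cyclic shift, $d\ge3$, and $d_{\mathbf A}=d+(\log d)/\delta$.*

The first case covers the three structures of $\mathbf A$ in Qiu et al. (2016) when the stationary covariance is $I$. It gives $d_{\mathbf A}=d/\delta$ for $\mathbf A=\rho I$. For the band matrix $\mathbf A_{jk}=\rho\,1\{|j-k|=1\}$ with $\delta\ge d^{-2}$, it gives $d_{\mathbf A}\asymp d/\sqrt\delta$. In the second case, dependence costs only a constant factor as long as $\delta\ge(\log d)/d$.

# 5 Discussion

Theorem 3.1 determines, for each configuration of subjects, how heterogeneity and temporal dependence affect the spectral norm error. It applies equally to any subset or linear transformation of the variables. The result concerns a given estimator. It does not assert that this estimator is minimax, and sparsity can make penalized estimators more accurate. The constants are not optimized, and the proof uses Gaussianity throughout.

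# A Preliminary Lemmas

Throughout, $g$ and $z$ are independent standard Gaussian vectors. We use four known facts.

**(F1) Hypercontractivity.** A polynomial $\psi(g)$ of degree at most $q$ with values in a Euclidean space satisfies $\|\psi\|_{L_p}\le(p-1)^{q/2}\|\psi\|_{L_2}$ for $p\ge2$. A polynomial $\xi$ of degree at most two with values in any normed space satisfies $\|\xi\|_{L_{2p}}\lesssim\|\xi\|_{L_p}$ for $p\ge1$. The Paley–Zygmund inequality then gives $\mathbb P(\|\xi\|\ge\|\xi\|_{L_p}/2)\ge e^{-Cp}$.

**(F2) Concentration.** A centered Gaussian matrix satisfies $\|G\|_{L_p}\lesssim\mathbb E\|G\|+\sqrt p\,s_*(G)$.

**(F3) Chaos moments** (Latała, 2006, Theorem 1). For a symmetric matrix $B$ and $p\ge1$,
$$\|g^{\mathsf T}Bg-\operatorname{tr}B\|_{L_p}\asymp\sqrt p\|B\|_F+p\|B\|.$$
For vectors $t_{\alpha\beta}=t_{\beta\alpha}$, with maxima over unit vectors,
$$\begin{aligned}\Big\|\sum g_\alpha z_\beta t_{\alpha\beta}\Big\|_{L_p}\lesssim{}&\Big(\sum\|t_{\alpha\beta}\|^2\Big)^{1/2}+\sqrt p\max_b\Big(\sum\langle b,t_{\alpha\beta}\rangle^2\Big)^{1/2}\\&+\sqrt p\max_c\Big(\sum_\alpha\Big\|\sum_\beta c_\beta t_{\alpha\beta}\Big\|^2\Big)^{1/2}+p\max_{c,c'}\Big\|\sum c_\alpha c'_\beta t_{\alpha\beta}\Big\| .\end{aligned}$$
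The second bound is the order three case of that theorem, applied after pairing with another independent Gaussian vector.

**(F4) Covariance identity.** For locally Lipschitz $f_1,f_2$ with square integrable gradients,
$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g),\nabla f_2(tg+\sqrt{1-t^2}\,z)\rangle\,dt.$$

**Lemma A.1.** *A centered Gaussian matrix satisfies $\mathbb E\|G\|^2\le\|\mathbb EG^{\mathsf T}G\|+2\|\mathbb EGG^{\mathsf T}\|_F$.*

*Proof.* If $G=\sum g_\alpha M_\alpha$, then
$$\mathbb E\|G^{\mathsf T}G-\mathbb EG^{\mathsf T}G\|_F^2\le2\sum_{\alpha,\beta}\|M_\alpha^{\mathsf T}M_\beta\|_F^2=2\|\mathbb EGG^{\mathsf T}\|_F^2.\qquad\square$$

**Lemma A.2.** *Suppose that $\|\sum c_\alpha M_\alpha\|_F\le v\|c\|$ for all $c$. For any vectors $y_\alpha,y'_\alpha$,*
$$\Big|\sum_{\alpha,\beta}\langle M_\alpha^{\mathsf T}y_\beta,M_\beta^{\mathsf T}y'_\alpha\rangle\Big|\le v^2\Big(\sum\|y_\alpha\|^2\Big)^{1/2}\Big(\sum\|y'_\alpha\|^2\Big)^{1/2}.$$

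*Proof.* In coordinates the sum is
$$\sum_{j,k,t}\Big[\sum_\alpha y'_\alpha(k)M_\alpha(j,t)\Big]\Big[\sum_\beta y_\beta(j)M_\beta(k,t)\Big].$$
Apply the Cauchy–Schwarz inequality. □

Let $X$ be the $d\times nT$ matrix with columns $(\omega_i/T)^{1/2}x_{it}$. Then $S=XX^{\mathsf T}$, $R(a)=\mathbb EX^{\mathsf T}aa^{\mathsf T}X$ and $R=\mathbb EX^{\mathsf T}X$. Write $[\alpha,\beta]$ for the set of integers between $\alpha$ and $\beta$ inclusive, in either order. Stationarity is used only through the next lemma.

**Lemma A.3.** *In distribution, $X=X(g)=\sum_{\alpha=1}^Lg_\alpha M_\alpha$, where:*

1. *each $M_\alpha$ has rank at most two;*
2. *$\|X(c)\|_F^2\lesssim\kappa\|c\|^2$ for all $c\in\mathbb R^L$;*
3. *for every set $\mathcal C$ of at most $q$ indices and every unit vector $a$,*
$$\sum_{\alpha,\beta:\ [\alpha,\beta]\cap\mathcal C\ne\emptyset}\|M_\alpha M_\beta^{\mathsf T}a\|^2\lesssim\sqrt q\,\tau\sigma_* .$$

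*Proof.* Fix a subject and absorb the factor $(\omega_i/T)^{1/2}$ into its series. By the theorems of Herglotz and Carathéodory, there are finitely many $c_l\in\mathbb C^d$ and $\theta_l\in[0,\pi]$ such that
$$\Gamma(k)=\operatorname{Re}\sum_lc_lc_l^*e^{\mathrm ik\theta_l}\qquad(|k|<T).$$
Put $e(\theta)=(e^{\mathrm it\theta})_{t=1}^T$. Take as coefficients the real and imaginary parts of the matrices $c_le(\theta_l)^{\mathsf T}$, placed in the columns of this subject. Order all coefficients first by subject and then by frequency. This proves (1).

Divide $[0,\pi]$ into $T$ arcs $I_k$ of length $\pi/T$. Put $F_k=T\sum_{\theta_l\in I_k}c_lc_l^*$ and $f_k(a)=a^{\mathsf T}F_ka$. The subject's block of $R(a)$ dominates $\frac12\sum_l|a^{\mathsf T}c_l|^2e(\theta_l)e(\theta_l)^*$. Moreover $|e(\theta)^*e(\theta')|\ge2T/\pi$ when $\theta$ and $\theta'$ lie in the same arc. Consequently
$$f_k(a)\lesssim\|R(a)\|,\qquad\operatorname{tr}F_k\lesssim\tau,\qquad\sum_{\text{subjects}}\sum_kf_k(a)^2\lesssim\|R(a)\|_F^2. \tag{A.1}$$
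In particular $\|F_k\|\le2\|\operatorname{Re}F_k\|\lesssim\kappa$.

Statement (2) says that the covariance matrix of the entries of $X$ has norm $\lesssim\kappa$. It suffices to check this for one subject, and we follow the large sieve argument of Gallagher (1967). For $y_t\in\mathbb R^d$ put $\hat y(\theta)=\sum_ty_te^{\mathrm it\theta}$. For $\theta_l\in I_k$,
$$|c_l^{\mathsf T}\hat y(\theta_l)|^2\lesssim T\int_{I_k}\big(|c_l^{\mathsf T}\hat y|^2+T^{-2}|c_l^{\mathsf T}\hat y'|^2\big).$$
Summing and using Parseval's identity gives
$$\operatorname{Var}\Big(\sum_ty_t^{\mathsf T}x_t\Big)=\sum_l|c_l^{\mathsf T}\hat y(\theta_l)|^2\lesssim\kappa\sum_t\|y_t\|^2 .$$

For (3), pairs from different subjects contribute nothing. On $[0,\pi]$, both $\theta+\theta'$ and $\theta-\theta'$ are at distance at least $|\theta-\theta'|$ from $2\pi\mathbb Z$. The usual bound on the Dirichlet kernel therefore shows that the pairs with $\alpha$ in arc $k$ and $\beta$ in arc $l$ contribute
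$$\lesssim\operatorname{tr}(F_k)f_l(a)(1+|k-l|)^{-2}.$$
Let $\delta_l$ be the distance from $l$ to the nearest arc of the same subject containing an index of $\mathcal C$, with $\delta_l=\infty$ if there is none. Only pairs with $|k-l|\ge\delta_l$ occur. The total is thus $\lesssim\tau\sum f_l(a)/(1+\delta_l)$, summed over subjects and arcs. Since $\sum(1+\delta_l)^{-2}\lesssim q$, Cauchy–Schwarz and (A.1) finish the proof. □

For later use, put $W_{\alpha\beta}=\frac12(M_\alpha M_\beta^{\mathsf T}+M_\beta M_\alpha^{\mathsf T})$. Then
$$W=\sum_{\alpha,\beta}(g_\alpha g_\beta-\delta_{\alpha\beta})W_{\alpha\beta},\qquad\mathbb EW^2=2\sum_{\alpha,\beta}W_{\alpha\beta}^2 .$$
Let $Y=X(z)$ and $\widetilde W=XY^{\mathsf T}+YX^{\mathsf T}$. A rotation of $(g,z)$ shows that $\widetilde W$ is distributed as the difference of two independent copies of $W$. Hence any seminorm has comparable $L_p$ norms on $W$ and $\widetilde W$.

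# B Proof of Theorem 3.3

Let $\mathcal P_q$ denote the vector valued polynomials in $g$ of degree at most $q$, where $q\ge1$. Let $h_\nu$, $\nu\in\mathbb N^L$, be the orthonormal Hermite polynomials, and let $g'$ be an independent copy of $g$. For $\psi\in\mathcal P_q$, define $\psi_\nu\in\mathcal P_q$ by
$$\psi\Big(\frac{g'+g}{\sqrt2}\Big)=\sum_{|\nu|\le q}h_\nu(g')\psi_\nu(g).$$
The left side has the same derivatives in $g$ and in $g'$. Therefore
$$\sum_\nu\|\psi_\nu\|_{L_2}^2=\|\psi\|_{L_2}^2,\qquad\partial_\alpha\psi_\nu=\sqrt{\nu_\alpha+1}\;\psi_{\nu+e_\alpha}. \tag{B.1}$$
If the entries of a matrix $F(g)$ lie in the $j$-th Wiener chaos, conditioning on $g'+g$ gives
$$\mathbb E\langle\phi,F\psi\rangle=2^{j/2}\sum_\nu\mathbb E\langle\phi_\nu,F\psi_\nu\rangle. \tag{B.2}$$
Call a pair $(\alpha,\beta)$ *$\nu$-free* if $\nu$ vanishes on $[\alpha,\beta]$.

**Lemma B.1 (localization).** *Let $\mathcal E_1,\dots,\mathcal E_L$ be subspaces of dimension at most $r$. Let $E_\alpha$ and $E_{\alpha\beta}$ be the projections onto $\mathcal E_\alpha$ and $\mathcal E_\alpha+\mathcal E_\beta$. For $\psi\in\mathcal P_q$ there are decompositions $\psi_\nu=\psi_\nu^\sharp+\psi_\nu^\flat$ in $\mathcal P_q$, with both parts of $L_2$ norm at most $\|\psi_\nu\|_{L_2}$, that have the following properties. For every random matrix $F=F(g)$,*
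$$\|F\psi_\nu^\sharp\|_{L_2}\lesssim\max_{\|a\|=1}\|Fa\|_{L_{4rq}}\;\|\psi_\nu\|_{L_2}. \tag{B.3}$$
*Moreover,*
$$\sum_\nu\Big\{\sum_\alpha\|E_\alpha\partial_\alpha\psi_\nu^\flat\|_{L_2}^2+\sum_{(\alpha,\beta)\ \nu\text{-free}}\|E_{\alpha\beta}\partial_\alpha\partial_\beta\psi_\nu^\flat\|_{L_2}^2\Big\}\lesssim\|\psi\|_{L_2}^2 . \tag{B.4}$$

*Proof.* Identify $\nu$ with the nondecreasing word in which each $\alpha$ appears $\nu_\alpha$ times. A *run* is a nonempty set $B$ of consecutive positions in this word. Let $E_B$ project onto the sum of the spaces $\mathcal E_\alpha$ over the letters of $B$. Define
$$D_\nu=\sum_{\text{runs }B}2^{-|B|}E_B,\qquad\psi_\nu^\flat=(I+D_\nu)^{-1}\psi_\nu,\qquad\psi_\nu^\sharp=D_\nu(I+D_\nu)^{-1}\psi_\nu .$$
Both matrices applied to $\psi_\nu$ are deterministic contractions.

The function $\psi_\nu^\sharp$ takes values in $V=\operatorname{range}D_\nu$, which has dimension at most $rq$. Hölder's inequality and (F1) give
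$$\|F\psi_\nu^\sharp\|_{L_2}\le\|F|_V\|_{L_{2q+2}}\|\psi_\nu^\sharp\|_{L_{2+2/q}}\le e\,\|F|_V\|_{L_{4rq}}\|\psi_\nu\|_{L_2}.$$
A $\frac12$-net of the unit sphere of $V$ with at most $5^{rq}$ points yields (B.3).

For (B.4), fix a word $\mu$ and a vector $y$, and put $y^\flat=(I+D_\mu)^{-1}y$. Let $\nu=\mu\setminus B_0$ be obtained by deleting a run $B_0$ of length one or two. The matrix $D_\mu-D_\nu$ involves only two kinds of runs:

- runs $B$ of $\mu$ that meet $B_0$;
- runs of $\nu$ that straddle the gap, each of which is $B\setminus B_0$ for a run $B\supset B_0$ of $\mu$.

By the resolvent identity,
$$\|E_{B_0}(I+D_\nu)^{-1}y\|\le\|E_{B_0}y^\flat\|+\|(D_\mu-D_\nu)y^\flat\|\le9\sum_{B\cap B_0\ne\emptyset}2^{-|B|}\|E_By^\flat\| .$$
At most $j+1$ runs of length $j$ meet $B_0$. So the square of the right side is $\lesssim\sum_{B\cap B_0\ne\emptyset}2^{-3|B|/2}\|E_By^\flat\|^2$. Each $B$ meets at most $2|B|+1$ choices of $B_0$. Hence
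$$\sum_{|B_0|\le2}\|E_{B_0}(I+D_{\mu\setminus B_0})^{-1}y\|^2\lesssim\langle y^\flat,D_\mu y^\flat\rangle\le\|y\|^2 . \tag{B.5}$$

By (B.1), the first sum in (B.4) equals
$$\sum_\mu\sum_\alpha\mu_\alpha\|E_\alpha(I+D_{\mu-e_\alpha})^{-1}\psi_\mu\|_{L_2}^2,$$
which is a sum over runs of length one. If $(\alpha,\beta)$ is $\nu$-free, the two new letters form a run of $\mu=\nu+e_\alpha+e_\beta$. In that case $\partial_\alpha\partial_\beta\psi_\nu$ equals $\psi_\mu$ if $\alpha\ne\beta$, and $\sqrt2\psi_\mu$ otherwise. The second sum is therefore at most twice the corresponding sum over runs of length two. Apply (B.5) with $y=\psi_\mu(g)$, take expectations, and sum over $\mu$. □

**Lemma B.2.** *For $G$ as in Theorem 3.3 and $\phi,\psi\in\mathcal P_q$,*
$$|\mathbb E\langle\phi,G\psi\rangle|\lesssim\{s(G)+\sqrt{rq}\,s_*(G)\}\|\phi\|_{L_2}\|\psi\|_{L_2}.$$

*Proof.* Apply Lemma B.1 to $\phi$ with the ranges of the $M_\alpha$. Apply it to $\psi$ with the ranges of the $M_\alpha^{\mathsf T}$, whose projections we call $E'_\alpha$. In (B.2), write
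$$\langle\phi_\nu,G\psi_\nu\rangle=\langle\phi_\nu,G\psi_\nu^\sharp\rangle+\langle G^{\mathsf T}\phi_\nu^\sharp,\psi_\nu^\flat\rangle+\langle\phi_\nu^\flat,G\psi_\nu^\flat\rangle. \tag{B.6}$$
The first two terms are controlled by (B.3) and (F2). By Gaussian integration by parts, the expectation of the third is
$$\sum_\alpha\mathbb E\langle E_\alpha\partial_\alpha\phi_\nu^\flat,M_\alpha\psi_\nu^\flat\rangle+\sum_\alpha\mathbb E\langle M_\alpha^{\mathsf T}\phi_\nu^\flat,E'_\alpha\partial_\alpha\psi_\nu^\flat\rangle .$$
By Cauchy–Schwarz and (B.4), its sum over $\nu$ is $\lesssim s(G)\|\phi\|_{L_2}\|\psi\|_{L_2}$ in absolute value. □

*Proof of Theorem 3.3.* Taking $\phi=G\psi$ bounds the norm of multiplication by $G$ from $\mathcal P_{q-1}$ to $\mathcal P_q$. The same bound holds for $G^{\mathsf T}$. Apply $G^{\mathsf T}$ and $G$ alternately, $q$ times in all, to each basis vector of $\mathbb R^d$. This gives
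$$\mathbb E\operatorname{tr}(GG^{\mathsf T})^q\le d\,\big[C\{s(G)+\sqrt{rq}\,s_*(G)\}\big]^{2q}.$$
Take $q=\lceil p\rceil$. The lower bound follows by testing $G$ and $G^{\mathsf T}$ on fixed vectors. □

# C Proof of Theorem 3.1: Upper Bound

Put $\Lambda_q=\sigma+\tau+\sqrt q\,\sigma_*+q\kappa$. We first control $W$ on a subspace of given dimension.

**Lemma C.1.** *For every projection $Q$ and every integer $q\ge1$,*
$$\|WQ\|_{L_{2q}}\lesssim(\operatorname{rank}Q)^{1/(2q)}\Lambda_q .$$

*Proof.* We show that
$$|\mathbb E\langle\phi,W\psi\rangle|\lesssim\Lambda_q\|\phi\|_{L_2}\|\psi\|_{L_2}\qquad(\phi,\psi\in\mathcal P_q). \tag{C.1}$$
Iteration then gives $\|W^qa\|_{L_2}\le(C\Lambda_q)^q$ for unit vectors $a$. The lemma follows because $\|WQ\|^{2q}\le\|W^qQ\|_F^2$.

*Fixed vectors.* Apply (F3) with $t_{\alpha\beta}=W_{\alpha\beta}a$. For unit vectors $a,b,c$ we have $\sum\|t_{\alpha\beta}\|^2\le\sigma^2$ and $\|X(c)\|^2\le\kappa$. Also, using Lemma A.3(2) in the last bound,
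$$\sum_{\alpha,\beta}(b^{\mathsf T}M_\alpha M_\beta^{\mathsf T}a)^2=\operatorname{tr}\{R(a)R(b)\}\le\sigma_*^2,$$
$$\sum_\alpha\|M_\alpha X(c)^{\mathsf T}a\|^2\le\tau\kappa,\qquad\sum_\alpha\|X(c)M_\alpha^{\mathsf T}a\|^2\lesssim\kappa^2 .$$
Thus $\|Wa\|_{L_{8q}}\lesssim\Lambda_q$.

Apply Lemma B.1 to $\phi$ and $\psi$ with $\mathcal E_\alpha=\operatorname{range}M_\alpha$, and split (B.2) as in (B.6). By (B.3), the terms containing a sharp part satisfy (C.1).

*Flat parts.* Fix $\nu$ and write $f=\phi_\nu^\flat$ and $f'=\psi_\nu^\flat$. Two integrations by parts give
$$\begin{aligned}\mathbb E\langle f,Wf'\rangle=\sum_{\alpha,\beta}\mathbb E\big\{&\langle M_\alpha^{\mathsf T}\partial_\alpha f,M_\beta^{\mathsf T}\partial_\beta f'\rangle+\langle M_\alpha^{\mathsf T}\partial_\beta f,M_\beta^{\mathsf T}\partial_\alpha f'\rangle\\&+\langle\partial_\alpha\partial_\beta f,M_\alpha M_\beta^{\mathsf T}f'\rangle+\langle M_\beta M_\alpha^{\mathsf T}f,\partial_\alpha\partial_\beta f'\rangle\big\}.\end{aligned} \tag{C.2}$$
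Put $\eta=(E_\alpha\partial_\alpha f)_\alpha$ and $\eta'=(E_\alpha\partial_\alpha f')_\alpha$. For any set $J$ of indices and any vectors $y_\alpha$,
$$\Big\|\sum_{\alpha\in J}M_\alpha^{\mathsf T}y_\alpha\Big\|^2\le\tau\sum_{\alpha\in J}\|y_\alpha\|^2. \tag{C.3}$$
So the first term of (C.2) is at most $\tau\|\eta\|_{L_2}\|\eta'\|_{L_2}$. The second is $\lesssim q\kappa\|f\|_{L_2}\|f'\|_{L_2}$, by Lemmas A.2 and A.3(2) and the bound $\|\nabla f\|_{L_2}^2\le q\|f\|_{L_2}^2$. The last two terms have the same form, so we treat only the third.

The set of $\nu$-free pairs is symmetric. On it we may replace $M_\alpha M_\beta^{\mathsf T}$ by $W_{\alpha\beta}=E_{\alpha\beta}W_{\alpha\beta}$. These pairs contribute at most
$$\sigma\|f'\|_{L_2}\Big(\sum_{\nu\text{-free}}\|E_{\alpha\beta}\partial_\alpha\partial_\beta f\|_{L_2}^2\Big)^{1/2}.$$

The remaining pairs contribute $\sum_\beta\mathbb E\langle\partial_\beta\eta,G_\beta f'\rangle$, where
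$$G_\beta y=\big(1\{(\alpha,\beta)\text{ is not }\nu\text{-free}\}\,M_\alpha M_\beta^{\mathsf T}y\big)_\alpha .$$
Each $G_\beta$ has rank at most two. Put $G=\sum g_\beta G_\beta$. Lemma A.3(3) gives $\|\mathbb EG^{\mathsf T}G\|\lesssim\sqrt q\,\tau\sigma_*$.

Let $J(\beta)$ be the maximal interval containing $\beta$ on which $\nu$ vanishes, or the empty set if $\nu_\beta>0$. Then
$$G_\beta^{\mathsf T}y=M_\beta\Big(\sum_\alpha M_\alpha^{\mathsf T}y_\alpha-\sum_{\alpha\in J(\beta)}M_\alpha^{\mathsf T}y_\alpha\Big).$$
Distinct intervals $J(\beta)$ are disjoint, so (C.3) yields $\|\mathbb EGG^{\mathsf T}\|\le4\tau^2$ and $s_*(G)^2\le4\tau\kappa$. Hence $s(G)+\sqrt q\,s_*(G)\lesssim\Lambda_q$. With superscripts denoting Wiener chaos components, Lemma B.2 gives
$$\Big|\sum_\beta\mathbb E\langle\partial_\beta\eta,G_\beta f'\rangle\Big|=\Big|\sum_j\mathbb E\langle\eta^{(j+1)},Gf'^{(j)}\rangle\Big|\lesssim\Lambda_q\|\eta\|_{L_2}\|f'\|_{L_2}.$$
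Summing these bounds over $\nu$ and using (B.4) proves (C.1). □

We now remove the dimension.

**Lemma C.2.** $\|W\|_{L_2}\lesssim\sigma+\tau+\zeta$.

*Proof.* Scale so that $\sigma+\tau+\zeta=1$. It suffices to bound $\widetilde W$. For a random matrix $F$, write $[F]=\max_{\|a\|=1}\|Fa\|_{L_2}$. Let $\mathcal K$ be the space of $\mathbb R^d$-valued linear functions of $g$, with the $L_2$ norm. Fix a large absolute constant $N_0\in\mathbb N$, and put
$$r_m=N_{m-1}^{10},\qquad N_m=r_m^{10},\qquad q_m=100^m.$$
By Markov's inequality and a union bound,
$$\sup_m\|\xi_m\|_{L_{q_m}}\lesssim1\quad\Longrightarrow\quad\big\|\sup_m\|\xi_m\|\big\|_{L_2}\lesssim1. \tag{C.4}$$

*Step 1: construction of the scales.* We construct increasing projections $P_m$ on $\mathbb R^d$, $\Pi_m$ on $\mathbb R^{nT}$ and $K_m$ on $\mathcal K$, all zero for $m\le0$. We also construct projections $H_m$ on $\mathbb R^L$. Put $Q_m=P_m-P_{m-1}$ and
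$$U_m(g,z)=(X\Pi_{m-2}^\perp Y^{\mathsf T}+Y\Pi_{m-2}^\perp X^{\mathsf T})Q_m .$$
Define three linear maps into $\mathcal K$:
$$J_my=P_m^\perp Xy,\qquad G_m(z)a=P_{m-2}^\perp U_m(\cdot,z)a,\qquad V_m(z)a=K_m\big(P_m^\perp Y\Pi_m^\perp X^{\mathsf T}P_m^\perp a\big).$$
At stage $m\ge1$, make the following choices in order.

(a) The range of $P_m$ contains that of $P_{m-1}$. It also contains $E^\perp$, where $E$ attains the minimum in (3.2) for $k=N_{m-1}$. If $N_{m-1}>d$, take $P_m=I$. For $m\ge2$ we require in addition that
$$\big\|P_m^\perp\,\mathbb E\big(X\Pi_{m-1}X^{\mathsf T}+U_{m-1}U_{m-1}^{\mathsf T}+V_{m-1}^{\mathsf T}V_{m-1}\big)P_m^\perp\big\|_F\le N_{m-1}^{-3}.$$

(b) $\mathbb E\|U_m(g,c)\|_F^2\le r_m^{-3}\|c\|^2$ whenever $H_mc=0$.

(c) The range of $K_m$ is spanned by that of $K_{m-1}$ and those of $G_m(c)$ for $c\in\operatorname{range}H_m$.

(d) $\operatorname{range}\Pi_m=\operatorname{range}\Pi_{m-1}+J_m^{\mathsf T}(\operatorname{range}K_m+J_m\operatorname{range}\Pi_{m-1})$.

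These choices have three consequences.

- The projected data $P_m^\perp X$ again follow the model of Section 2.1, and by (a) their value of $\Lambda_{q_m}$ is $\lesssim1$.
- Their value of $\kappa$ is therefore $\lesssim q_m^{-1}$. Lemmas A.2 and A.3(2), applied with coefficients $P_m^\perp M_\alpha\Pi_m^\perp$, give $\|\mathbb EV_mV_m^{\mathsf T}\|\lesssim q_m^{-2}$.
- We have $[U_m]\le[\widetilde W]+2[X\Pi_{m-2}Y^{\mathsf T}Q_m]\lesssim1$, by (a) at stage $m-1$.

We check by induction that $P_m$ can be chosen of rank at most $r_m$, and the other three projections of rank at most $N_m$. Removing the top $j$ eigenvectors from a positive semidefinite matrix of trace $t$ leaves spectral norm at most $t/j$ and Frobenius norm at most $t/\sqrt j$. The trace in (a) is $\lesssim N_{m-1}$, so $O(N_{m-1}^8)\le r_m$ dimensions suffice. The quadratic form in (b) has trace $\lesssim r_m$, so we can take $\operatorname{rank}H_m\le r_m^5$. Then $K_m$ and $\Pi_m$ have rank at most $r_m^7$.

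Lemma C.1, applied to $P_{m-2}^\perp X$, now gives
$$\|P_{m-2}^\perp\widetilde WQ_m\|_{L_{q_m}}\lesssim1. \tag{C.5}$$

*Step 2: a triangular part of $X$.* Put
$$X_0=\sum_mQ_mX\Pi_{m-2}=\sum_kP_{k+1}^\perp X(\Pi_k-\Pi_{k-1}),$$
and define $Y_0$ likewise. By (a), $\|\mathbb EX_0X_0^{\mathsf T}\|_F\lesssim1$. For a fixed vector $y$, with $y_k=(\Pi_k-\Pi_{k-1})y$,
$$X_0y=\sum_kJ_{k-1}y_k-\sum_k(Q_k+Q_{k+1})Xy_k .$$
In each sum, terms whose indices differ by at least two are orthogonal in $\mathcal K$. For the first sum this follows from (d), since
$$\langle J_{j-1}y_j,J_{k-1}y_k\rangle=\langle J_{k-1}^{\mathsf T}J_{k-1}y_j,y_k\rangle=0\qquad(j\le k-2).$$
Thus $[X_0]\lesssim1$, and Lemma A.1 gives $\|X_0\|_{L_2}\lesssim1$.

Split $\widetilde W-X_0Y_0^{\mathsf T}-Y_0X_0^{\mathsf T}$ into blocks according to the $Q_m$. Its block tridiagonal part has bounded $L_2$ norm, by (C.4), (C.5) and the bound on $X_0$. For $m'\ge m+2$, its $(m',m)$ block is $Q_{m'}U_m$. Therefore
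$$\|\widetilde W-Z-Z^{\mathsf T}\|_{L_2}\lesssim1,\qquad Z=\sum_mP_{m+1}^\perp U_m(g,z). \tag{C.6}$$
Write $Z=Z_1+Z_2+Z_2'-Z_3$. Here $Z_1,Z_2,Z_2',Z_3$ are obtained by replacing the argument of each $U_m$ with
$$(H_m^\perp g,H_m^\perp z),\qquad(g,H_mz),\qquad(H_mg,z),\qquad(H_mg,H_mz),$$
respectively. The matrices $Z_2$ and $Z_2'$ have the same law.

If $F$ is the $m$-th summand of $Z_3$, then $\mathbb EFF^{\mathsf T}$ has rank at most $N_m^3$. By (a) its Frobenius norm is at most $N_m^{-3}$. Its trace is therefore at most $N_m^{-3/2}$, and $\|Z_3\|_{L_2}\lesssim1$.

*Step 3: the matrix $Z_2$.* By Cauchy–Schwarz,
$$\mathbb E_g\{U_m(g,H_mz)U_m(g,H_mz)^{\mathsf T}\}\preceq\|H_mz\|^2\,\mathbb EU_mU_m^{\mathsf T}.$$
So (a) gives $\mathbb E\|\mathbb E_gZ_2Z_2^{\mathsf T}\|_F\lesssim1$. Put $\bar G_m=G_m(H_mz)$. Lemma A.1, applied conditionally on $z$, yields
$$\|Z_2\|_{L_2}\lesssim1+\Big\|\sum_mP_{m+1}^\perp\bar G_m\Big\|_{L_2}.$$
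By (c), $\bar G_m=K_m\bar G_m$. Hence
$$P_{m+1}^\perp\bar G_m=(K_m-K_{m-2})\bar G_m-(P_{m+1}-P_{m-2})\bar G_m+K_{m-2}\bar G_m. \tag{C.7}$$

Summed over $m$, the first two terms of (C.7) are block banded, with total norm at most $5\sup_m\|\bar G_m\|$. From the definition of $U_m$ and (a),
$$\|G_m(z)\|\le\big(\mathbb E_g\|P_{m-2}^\perp\widetilde WQ_m\|^2\big)^{1/2}+\|Q_mY\Pi_{m-2}\|+N_{m-2}^{-3/2}\|Y\Pi_{m-2}\|_F ,$$
where the last two terms are absent for $m\le2$. Each term has bounded $L_{q_m}$ norm:

- for the first, use (C.5);
- for the second, use Lemma A.1, (F2) and $s_*(Q_mY\Pi_{m-2})\le N_{m-2}^{-3/2}$;
- for the third, use (F1) and $\mathbb E\|Y\Pi_{m-2}\|_F^2\le N_{m-2}$.

By Jensen's inequality, $\bar G_m$ also has bounded $L_{q_m}$ norm, so (C.4) applies.

For the last term of (C.7), condition (d) gives $K_{m-2}J_{m-2}\Pi_{m-2}^\perp=0$. Thus $K_{m-2}G_m(z)=V_{m-2}(z)Q_m$. By Jensen's inequality, Lemma A.1 and (a),
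$$\|K_{m-2}\bar G_m\|_{L_2}^2\lesssim q_m^{-2}+N_{m-2}^{-3}\qquad(m\ge3).$$
The square roots of these bounds are summable, so $\|Z_2\|_{L_2}\lesssim1$.

*Step 4: the matrix $Z_1$.* We have $[\widetilde W]\lesssim1$, and $[Z^{\mathsf T}]^2=\|\mathbb EZZ^{\mathsf T}\|\lesssim1$ by (a). With (C.6) and the bounds on $Z_2,Z_2',Z_3$, this gives $[Z_1]\lesssim1$.

Choose a basis of $\mathbb R^d$ adapted to the $Q_m$. Let $y=\sum g_\alpha z_\beta t_{\alpha\beta}$ and $y'=\sum g_\alpha z_\beta t'_{\alpha\beta}$ be columns of $Z_1$. Suppose that $y'$ lies in block $m$ and $y$ in a block of index at most $m$. Wick's formula and Cauchy–Schwarz give
$$\begin{aligned}\operatorname{Var}\langle y,y'\rangle&\lesssim\sum_{\alpha,\beta,\alpha',\beta'}\langle t_{\alpha\beta},t'_{\alpha'\beta'}\rangle^2+\sum_{\beta,\beta'}\Big(\sum_\alpha\langle t_{\alpha\beta},t'_{\alpha\beta'}\rangle\Big)^2+\sum_{\alpha,\alpha'}\Big(\sum_\beta\langle t_{\alpha\beta},t'_{\alpha'\beta}\rangle\Big)^2\\&\lesssim\mathbb E\|y\|^2\Big(\|\mathbb Ey'y'^{\mathsf T}\|+\max_{\|c\|=1}\mathbb E\|y'(g,c)\|^2\Big)\lesssim r_m^{-3}.\end{aligned}$$
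Here we used the symmetry of $y'$ in $(g,z)$, the bound $\sup_j[U_j]\lesssim1$, and conditions (a) and (b). There are at most $r_m^2$ such pairs of columns. Hence
$$\mathbb E\|Z_1\|^2\le[Z_1]^2+\mathbb E\|Z_1^{\mathsf T}Z_1-\mathbb EZ_1^{\mathsf T}Z_1\|_F\lesssim1+\Big(\sum_mr_m^{-1}\Big)^{1/2}\lesssim1 .$$
Together with (C.6), this proves the lemma. □

*Proof of the upper bound in Theorem 3.1.* Fix $t\ge1$ and put $N=\lceil e^t\rceil$. Take $N$ independent copies of the whole data set and place them in orthogonal copies of $\mathbb R^d$. The result is again a collection of independent stationary series. Its error matrix is block diagonal, with $N$ independent copies of $W$ as blocks, and its $\sigma$ and $\tau$ are unchanged.

To bound its $\zeta$ at index $k$, use in each copy the minimizing subspace for index $\lceil k/N\rceil$. This shows that the new $\zeta$ is $\lesssim\zeta+\sqrt t\,\sigma_*+t\kappa$.

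By Lemma C.2, with probability at least $1/2$ all $N$ blocks have norm at most $C\Phi_t$. Independence gives
$$\mathbb P(\|W\|>C\Phi_t)\le N^{-1}\log2\le e^{-t}. \tag{C.8}$$
Integrating this bound gives $\|W\|_{L_p}\lesssim\Phi_p$. □

# D Proof of Theorem 3.1: Lower Bound

By (F1), $\mathbb E\|W\|\gtrsim\|W\|_{L_2}\ge\sigma$. The matrix $B_a=(a^{\mathsf T}M_\alpha M_\beta^{\mathsf T}a)_{\alpha,\beta}$ is positive semidefinite and has the same nonzero eigenvalues as $R(a)$. Since $a^{\mathsf T}Wa=g^{\mathsf T}B_ag-\operatorname{tr}B_a$, (F3) gives $\|W\|_{L_p}\gtrsim\sqrt p\,\sigma_*+p\kappa$.

*The term $\tau$.* Let $w$ be a unit vector with $Rw=\tau w$, and put $y=Xw$. Identity (C.2) with $f=f'=y$, together with Lemmas A.2 and A.3(2), gives
$$\mathbb E\langle y,Wy\rangle\ge\tau^2-C\kappa\tau.$$
On the other hand, $\mathbb E\langle y,Wy\rangle\le\|y\|_{L_4}^2\|W\|_{L_2}\lesssim\tau\|W\|_{L_2}$. Thus $\tau\lesssim\|W\|_{L_2}+\kappa\lesssim\mathbb E\|W\|$.

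*The term $\zeta$.* Let $k$ attain the maximum in (3.2). We may assume that $\zeta>\sigma$ and that $k$ exceeds a large absolute constant, since otherwise $\zeta\lesssim\sigma$.

For a unit vector $a$, put $\Theta_a=\sum_{\alpha,\beta}(B_a)_{\alpha\beta}W_{\alpha\beta}$. Then $b^{\mathsf T}\Theta_ab=\operatorname{tr}(B_aB_b)\ge0$. Each $W_{\alpha\beta}$ has rank at most four, so for $\|F\|_F=1$,
$$\operatorname{tr}(F\Theta_a)^2\le\sigma_*^2\sum_{\alpha,\beta}\operatorname{tr}(FW_{\alpha\beta})^2\le4\sigma_*^2\sum_{\alpha,\beta}\|FW_{\alpha\beta}\|_F^2\le2\sigma^4 .$$
Hence $\|\Theta_a\|_F\lesssim\sigma^2$.

Put $N=\lceil k^{1/20}\rceil$. Choose unit vectors $a_1,\dots,a_N$ successively, with $\Delta_{\log(ek)}(a_j)\ge\zeta$ and with $a_j$ orthogonal to the top $\lfloor k/N\rfloor$ eigenvectors of each $\Theta_{a_i}$, $i<j$. This is possible by (3.2), because fewer than $k$ linear constraints are imposed. For $i\ne j$,
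$$\operatorname{tr}(B_{a_i}B_{a_j})\lesssim\sigma^2(N/k)^{1/2},\qquad\|B_{a_i}B_{a_j}\|_F^2\le\kappa^2\operatorname{tr}(B_{a_i}B_{a_j}). \tag{D.1}$$

Let $\xi_j=a_j^{\mathsf T}Wa_j$. Apply (F1) and (F3) with $p$ a small multiple of $\log k$. This gives $\mathbb P(|\xi_j|\ge c\zeta)\ge k^{-1/40}$ for an absolute constant $c>0$.

Let $f:\mathbb R\to[0,1]$ be $2/(c\zeta)$-Lipschitz, with $f(x)=0$ for $|x|\le c\zeta/2$ and $f(x)=1$ for $|x|\ge c\zeta$. By (F4) and (D.1), for $i\ne j$,
$$|\operatorname{Cov}(f(\xi_i),f(\xi_j))|\lesssim\zeta^{-2}\big\{\operatorname{tr}(B_{a_i}B_{a_j})+\|B_{a_i}B_{a_j}\|_F\big\}\lesssim(N/k)^{1/4}.$$
The sum $\Xi=\sum_jf(\xi_j)$ therefore satisfies $\mathbb E\Xi\ge1$ and
$$\mathbb E\Xi^2\le(\mathbb E\Xi)^2+\mathbb E\Xi+CN^2(N/k)^{1/4}\lesssim(\mathbb E\Xi)^2 .$$
So $\mathbb P(\Xi>0)\gtrsim1$. On this event $\|W\|\ge c\zeta/2$, which completes the proof. □

# E Proofs of Corollary 3.2 and the Propositions

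*Proof of Corollary 3.2.* The upper moment bound is the triangle inequality. Jensen's inequality gives $b\le\|S-\Sigma(u_0)\|_{L_p}$, and the lower bound follows.

For the second statement, note that $\min\{1,|\lambda^{-1}-1|\}\asymp\min\{1,|\lambda-1|\}$ for $\lambda>0$. So $\varepsilon$ is comparable to the error of the whitened sample covariance, truncated at one. The upper tail bound follows from (C.8). The lower tail bound follows from (F1) with $p=\max\{1,t/C\}$. □

The remaining proofs use one observation. If $E$ has codimension less than $k/2$, then among any $k$ orthonormal vectors there is one, say $e$, such that
$$\langle a,e\rangle^2\ge\tfrac12\quad\text{for some unit }a\in E. \tag{E.1}$$
Indeed, the squared lengths of their projections onto $E^\perp$ sum to less than $k/2$.

*Proof of Proposition 4.1.* The matrix $\mathbb EW^2$ is diagonal, with entries $\operatorname{tr}(R_jR)+\operatorname{tr}(R_j^2)$. Also $R(a)=\sum_ja_j^2R_j$. To bound $\zeta$ from above at index $k$, delete the top $\lfloor(k-1)/2\rfloor$ coordinates in each of the two rearrangements. To bound it from below, use the index $\lceil k/2\rceil$ in (3.2). Apply (E.1) to the top $k$ coordinates in either rearrangement, and use $R(a)\succeq a_j^2R_j$. □

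*Proof of Proposition 4.2.* (1) In an eigenbasis of $\mathbf A$, the coordinates are independent, and the blocks of $R_j$ are $(nT)^{-1}[\lambda_j^{|s-t|}]$. Put $t_j=(1-|\lambda_j|)^{-1}\le T$. Geometric sums give
$$\operatorname{tr}(R_jR_l)\lesssim\frac{\min(t_j,t_l)}{nT},\qquad\|R_j\|\lesssim\frac{t_j}{nT}.$$
The first bound is sharp when $\lambda_j\lambda_l\ge0$. The second is attained, up to a constant, on the constant vector if $\lambda_j\ge0$ and on the alternating vector otherwise. Eigenvalues of one sign carry at least half of $d_{\mathbf A}$, so $\sigma^2\asymp\tau\asymp d_{\mathbf A}/(nT)$. The $k$-th largest $t_j$ is at most $d_{\mathbf A}/k$, so $\zeta\lesssim\sigma+\tau$.

(2) Put $\rho=1-\delta$. Then $\operatorname{tr}\Gamma_i(k)=d\rho^{|k|}$ if $d$ divides $k$, and it is zero otherwise. All entries of $\Gamma_i(k)$ are nonnegative, and $d\rho^d/(1-\rho^d)\le1/\delta$. It follows from (3.1) and (3.2) that both $\sigma^2$ and $\tau$ lie between $d/(nT)$ and $C(d+\delta^{-1})/(nT)$.

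For a real Fourier basis vector $e$ of frequency $\theta$, we have $e^{\mathsf T}\Gamma_i(k)e=\rho^{|k|}\cos(k\theta)$. Therefore $\|R(e)\|\asymp\|R(e)\|_F^2\asymp(\delta nT)^{-1}$. In this basis $R(a)=\sum_e\langle a,e\rangle^2R(e)$. Applying (E.1) with $k=d$ gives
$$\zeta\asymp\sqrt{\frac{\log d}{\delta nT}}+\frac{\log d}{\delta nT},$$
and Theorem 3.1 finishes the proof. □
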